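\documentclass[a4paper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{example}[definition]{Example}

\newcommand{\comp}{\operatorname{comp}}
\newcommand{\mgu}{\operatorname{mgu}}
\newcommand{\code}{\operatorname{code}}
\newcommand{\At}{\operatorname{At}}
\newcommand{\In}{\mathsf{in}}
\newcommand{\Out}{\mathsf{out}}
\newcommand{\sw}{\mathsf{sw}}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\me}{\mathsf{e}}
\newcommand{\mm}{\mathsf{m}}
\newcommand{\cA}{\mathcal{A}}

\title{SCL(FOL) Can Be Doubly Exponentially Faster than Superposition under Every Simplification Ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In SCL(FOL) a ground trail determines the resolution steps, whereas superposition follows a term ordering.
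We determine how much this can save in first-order logic without equality.
First, we give sets of $O(n)$ clauses that a regular SCL run refutes in $O(n)$ steps, while superposition needs at least $2^{2^n}/9$ steps.
This holds for every simplification ordering and every selection function, even with subsumption resolution and condensation.
If factoring is unrestricted, the gap is optimal up to a constant factor in the top exponent.
Second, we prove a doubly exponential gap on Bernays-Schoenfinkel clause sets for every atom ordering, provided ordering constraints are inherited.
Last, we show that some proviso is needed. Over a signature with infinitely many ground terms, there is an atom ordering for which the gap without inherited constraints is at most singly exponential.
\end{abstract}

\section{Introduction}\label{sec:intro}

A resolution-based theorem prover has to decide which of the many possible inferences to perform.
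Superposition bases this decision on a term ordering and a selection function~\cite{BG01}.
The SCL calculus~\cite{FW19,BSW23} bases it on a partial ground model, the trail.
A clause instance that is false in the trail triggers resolution steps between non-ground clauses, and the result is learned.

Bromberger, Schwarz and Weidenbach~\cite{BSW23} show that SCL learns only non-redundant clauses even when propagation is delayed.
In their comparison with other calculi they stress that SCL does not commit to an ordering in advance.
Later work shows that SCL can follow the model-driven strategy of superposition~\cite{BJW23}.
This leaves the converse question: how much does superposition lose against SCL?

On ground clause sets the loss is at most exponential in the number of atoms, because there are only exponentially many ground clauses.
There is a second source of exponential savings in first-order logic: a single non-ground lemma can replace exponentially many ground lemmas.
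The example on delayed propagation in~\cite{BSW23} is of this kind.
However, superposition derives non-ground lemmas as well, so this alone does not separate the two calculi.
We show that an ordering can block both savings at once, and that the two exponentials then compose.

Our main result concerns simplification orderings, the class that contains KBO and LPO and that superposition provers use.
We construct clause sets $N_n$ with $6n+17$ clauses, each with one variable and at most three literals.
A regular SCL run refutes $N_n$ in $O(n)$ steps without ever restarting (Theorem~\ref{thm:run}).
A fixed strategy that has no knowledge of $N_n$ needs polynomially many steps (Theorem~\ref{thm:probe}).
In contrast, every superposition refutation has at least $2^{2^n}/9$ steps (Theorem~\ref{thm:lower}).
The prover may choose a new simplification ordering and a new selection function at every step, and it may use subsumption resolution and condensation.
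The bound stays doubly exponential if it may delete any literals whose deletion is justified by at most $2^{n-1}/n$ clause instances.

No larger gap is possible.
If SCL refutes a set of clauses of bounded length in $\ell$ steps, then superposition with unrestricted factoring refutes it in $2^{2^{O(\ell)}}$ steps, for any ordering and selection function (Theorem~\ref{thm:optimal}).

The sets $N_n$ exploit the subterm property, so it is natural to ask about arbitrary atom orderings.
Here the answer depends on whether the ordering restrictions are inherited as constraints.
If they are, we obtain a doubly exponential gap for every atom ordering, and already for the Bernays-Schoenfinkel (BS) fragment (Theorems~\ref{thm:bslower} and~\ref{thm:bsrun}).
If they are not, and there are infinitely many ground terms, then an ordering that hardly restricts non-ground inferences reduces the gap to at most one exponential (Theorem~\ref{thm:weak}).

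Section~\ref{sec:related} reviews earlier comparisons of resolution refinements, and Section~\ref{sec:prelim} recalls the two calculi.
Section~\ref{sec:simp} treats simplification orderings and Section~\ref{sec:arb} arbitrary atom orderings.
Section~\ref{sec:conclusion} discusses the scope of the results.

\section{Related Work}\label{sec:related}

In propositional logic the cost of a fixed ordering is well understood.
Goerdt~\cite{Goerdt92} separated ordered from unrestricted resolution superpolynomially.
Exponential separations for ordered, regular and further refinements followed~\cite{BEGJ00,AJPU07,BP07}.
Clause learning can be exponentially stronger than ordered resolution~\cite{BKS04}, and with restarts it simulates unrestricted resolution~\cite{PD11,AFT11}.
Mull, Pang and Razborov~\cite{MPR19} study clause learning with a fixed decision order.
All these gaps are necessarily at most singly exponential in the size of the input.

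In first-order logic, Plaisted~\cite{Plaisted94} compares the search spaces of resolution strategies.
Navarro P\'erez and Voronkov~\cite{NV08} show that non-ground resolution can be exponentially shorter than ground resolution on BS clause sets.
Their binary counter is the example used in~\cite{BSW23}.
It does not separate SCL from superposition, because it has a short refutation for a suitable KBO and selection function~\cite{Weidenbach19}.

The closest work on SCL consists of simulations.
Bromberger, Jain and Weidenbach~\cite{BJW23} simulate the non-redundant inferences of model-driven superposition by SCL.
Briefs and Weidenbach~\cite{BW26} give a more general clause learning framework that simulates both SCL and resolution.
We know of no earlier doubly exponential separation of ordered resolution with selection from SCL or from unrestricted first-order resolution.

Our constructions borrow several known devices.
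The short refutations double the reach of a lemma in each round, as in~\cite{NV08}.
Adding literals that a refinement cannot remove at the right moment is the idea behind the guarded formulas of~\cite{AJPU07}.
The strategy of Theorem~\ref{thm:probe} adapts the bounded-width argument of~\cite{AFT11}.
Section~\ref{sec:arb} replaces atoms by exclusive ors, see~\cite{BenSasson09}, and lets auxiliary atoms choose a permutation in order to defeat all orderings, see~\cite{Segerlind08}.
The additional difficulty here is that one non-ground clause may stand for very many ground clauses, so ground lower bounds do not transfer by themselves.

\section{Preliminaries}\label{sec:prelim}

We use the notation of~\cite{BSW23} for first-order logic without equality over a finite signature.
Clauses are multisets of literals, $\bot$ is the empty clause, and $\comp(L)$ is the complement of $L$.
A closure $C\cdot\sigma$ is a clause together with a grounding substitution.

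An SCL state $(\Gamma;N;U;\beta;k;D)$ consists of a trail $\Gamma$ of ground literals, the input clauses $N$, the learned clauses $U$, a bound $\beta$, the number $k$ of decisions, and $D$, which is $\top$ or a conflict closure.
Trail literals must be smaller than $\beta$ in a total ordering $\prec_B$ in which each ground atom has finitely many predecessors.
A run starts with empty $\Gamma$ and $U$. It refutes $N$ when the conflict clause is $\bot$.
The following rules apply when $D=\top$.

\begin{description}
\item[Propagate] If all literals of a ground instance of a clause in $N\cup U$ are false, except for copies of one undefined literal, push this literal. Annotate it with the clause, in which the copies are factored.
\item[Decide] Push an undefined ground literal whose atom is an instance of an atom of $N\cup U$.
\item[Conflict] If $C\in N\cup U$ and $C\sigma$ is false in $\Gamma$, set $D$ to $C\cdot\sigma$.
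\item[Grow] Empty the trail and increase $\beta$.
\end{description}

\noindent The remaining rules apply to a conflict closure $C\cdot\sigma$. Let $L$ be the last trail literal.

\begin{description}
\item[Skip] Pop $L$ if $\comp(L)$ does not occur in $C\sigma$.
\item[Factorize] Factor two literals of $C$ that are equal under $\sigma$.
\item[Resolve] If $L$ was propagated and $\comp(L)$ occurs in $C\sigma$, resolve $C$ on that literal with the clause annotated to $L$, using a most general unifier.
\item[Backtrack] If $L$ is a decision and $\comp(L)$ occurs exactly once in $C\sigma$, add $C$ to $U$ and set $D$ to $\top$. Cut $\Gamma$ to its longest prefix in which no ground instance of $C$ is false.
\end{description}

\noindent Decide is stated as in~\cite{BJW23}.
In~\cite{BSW23} the decided literal, including its sign, has to be an instance of a literal of $N\cup U$.
The runs of Theorems~\ref{thm:run} and~\ref{thm:bsrun} meet this condition as well.

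A run is \emph{regular} if Conflict is applied whenever possible and no decision makes Conflict applicable.
By induction, a regular run with $\bot\notin N$ has the following invariant: no clause of $N\cup U$ has a false instance in a proper prefix of the trail, or in a trail that ends with a decision.
Hence every conflict involves at least one Resolve step~\cite{BSW23}.
All our runs use the \emph{standard analysis} of a conflict: apply Factorize whenever possible, and otherwise whichever of Skip, Resolve and Backtrack is applicable.

An \emph{atom ordering} $\prec$ is a strict ordering on atoms that is stable under substitutions, and total and well-founded on ground atoms.
Literals are compared by their atoms, and $A\prec\neg A$.
A \emph{selection function} marks some negative literals in each clause.
Without equality, \emph{superposition} is ordered resolution with selection~\cite{BG01}.

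\begin{description}
\item[Resolution] From variable-disjoint $C\lor A$ and $D\lor\neg B$ derive $(C\lor D)\eta$, where $\eta=\mgu(A,B)$. This requires that (i)~nothing is selected in $C\lor A$ and $A\eta\not\preceq L$ for all $L\in C\eta$, and (ii)~$\neg B$ is selected, or nothing is selected in $D\lor\neg B$ and $\neg B\eta\not\prec L$ for all $L\in D\eta$.
\item[Factoring] From $C\lor L\lor L'$ derive $(C\lor L)\eta$, where $\eta=\mgu(L,L')$.
\end{description}

\noindent We call $C\lor A$ the \emph{positive premise}.
Factoring is unrestricted throughout. The lower bounds therefore also hold for its restricted forms, while the upper bounds for superposition use it as stated.

An atom ordering is a \emph{simplification ordering} if it comes with an ordering on terms that has the subterm property and is compatible with all function and predicate symbols.
Examples are KBO, LPO, and every reduction ordering that is total on ground terms and atoms and is lifted by instantiation.
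For a word $w$ of unary function symbols we write $wt$ for their nested application to $t$, so $fgt=f(g(t))$.
Deleting one letter at a time shows that every simplification ordering satisfies
\begin{equation}\tag{$*$}\label{eq:embed}
P(vt)\prec P(wt)\quad\text{whenever $v$ is a proper subsequence of $w$.}
\end{equation}

\section{Simplification Orderings}\label{sec:simp}

The signature of this section has a unary predicate $P$, unary functions $f,g$ and a constant $a$.
To keep clauses readable we introduce names for certain atoms.
Let $n\ge1$.
The \emph{large} names are $\In_i^b$ and $\Out_i^b$ for $0\le i\le n$ and $b\in\{0,1\}$.
The \emph{small} names are $\sw^0$, $\sw^1$ and the three \emph{markers} $\ms,\me^0,\me^1$.
Assign distinct words $\code(Q)\in\{f,g\}^d$ to the names $Q$, where $d=\lceil\log_2(4n+9)\rceil$, and let $u=(fg)^{d+n}$.
We write
\[
Q(t):=P(\code(Q)\,t)\ \text{ for small $Q$},\qquad Q(t):=P(\code(Q)\,u\,t)\ \text{ for large $Q$},
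\]
and call $Q(t)$ a small or large atom with \emph{argument} $t$.
For unification and matching, the names behave exactly like distinct unary predicates.

\begin{definition}[The Clause Sets $N_n$]
The set $N_n$ consists of the following clauses, for $b,c\in\{0,1\}$, $1\le i\le n$, and all markers $\mm,\mm'$:
\[
\begin{array}{ll@{\qquad}ll}
(1)&\neg\In_0^b(x)\lor\sw^c(x)\lor\Out_0^{b\oplus c}(x) & (5)&\ms(x)\lor\In_n^0(x)\\[2pt]
(2)&\neg\In_i^b(x)\lor\In_{i-1}^b(fx) & (6)&\neg\Out_n^b(x)\lor\me^b(x)\\[2pt]
(3)&\neg\Out_{i-1}^b(fx)\lor\In_{i-1}^b(gx) & (7)&\neg\sw^0(x)\lor\neg\sw^1(x)\\[2pt]
(4)&\neg\Out_{i-1}^b(gx)\lor\Out_i^b(x) & (8)&\neg\mm(fx)\lor\neg\mm'(gx)
\end{array}
\]
\end{definition}

These are $6n+17$ clauses with $O(n^2)$ symbols in total.
They describe a token that moves along two parallel tracks, numbered $0$ and $1$.
A block of level $0$ is a switch, where the token stays on its track or changes it.
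A block of level $i$ consists of two blocks of level $i-1$ in sequence.
Unless the marker $\ms$ is true, a token enters the block of level $n$, passes $2^n$ switches, and makes $\me^0$ or $\me^1$ true.
So every argument has a true marker, which contradicts~(8).

\begin{example}[Two Kinds of Lemmas]
Resolving on large atoms only, a block of level $1$ is summarized by the clauses
\[
\neg\In_1^b(x)\lor\sw^{c}(fx)\lor\sw^{c'}(gx)\lor\Out_1^{b\oplus c\oplus c'}(x).
\]
At level $i$ there are $2^{2^i}$ such clauses for each $b$, one for every setting of the switches.
If the atoms $\sw^c$ are resolved first, one clause for each $b$ is enough:
\[
F_i^b\ :=\ \neg\In_i^b(x)\lor\Out_i^0(x)\lor\Out_i^1(x).
\]
\end{example}

SCL learns the clauses $F_i^b$ by delaying propagation until the right decisions are on the trail.

\begin{theorem}[A Linear SCL Refutation]\label{thm:run}
For every $\prec_B$ and every sufficiently large $\beta$, some regular run refutes $N_n$ with $O(n)$ rule applications and $2n+4$ learned clauses. It does not use Grow.
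\end{theorem}
\begin{proof}
Let $t=fa$.
For $i=0,\dots,n$, decide $\neg\Out_i^0(t)$ and $\neg\Out_i^1(t)$.
Then perform the following round for $b=0$ and, if $i<n$, also for $b=1$.
Decide $\In_i^b(t)$.
If $i=0$, propagate $\sw^0(t)$ and $\sw^1(t)$ by~(1), which makes~(7) false.
If $i>0$, propagate in this order
\[
\begin{array}{ll}
\neg\Out_{i-1}^0(gt),\ \neg\Out_{i-1}^1(gt)&\text{by (4)},\\[2pt]
\neg\In_{i-1}^0(gt),\ \neg\In_{i-1}^1(gt)&\text{by $F_{i-1}^0$ and $F_{i-1}^1$},\\[2pt]
\neg\Out_{i-1}^0(ft),\ \neg\Out_{i-1}^1(ft)&\text{by (3)},\\[2pt]
\neg\In_{i-1}^b(ft)&\text{by $F_{i-1}^b$},
\end{array}
\]
which makes~(2) false.
In both cases the standard analysis resolves all propagated literals.
Up to renaming, no step instantiates the variable of the conflict clause, so the result is $F_i^b$.
Backtrack learns it and removes only the decision $\In_i^b(t)$.

The literals that stay on the trail are negative $\Out$-literals with argument $t$.
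Hence each literal above is undefined when it is pushed.
To check regularity, note that~(5) is not false, since no marker is defined.
Every other clause has a negative literal, and the only positive trail literals are $\In_i^b(t)$ and, for $i=0$, the $\sw^c(t)$.
As $F_i^b$ is not yet learned, only the instances of (1), (2) and (7) at $t$ can be false.
Clause~(1) never is, and (2) or (7) becomes false exactly at the stated moment.

Next decide $\neg\ms(ft)$, $\neg\me^0(ft)$, $\neg\me^1(ft)$.
Propagate $\In_n^0(ft)$ by~(5), and $\neg\Out_n^0(ft)$, $\neg\Out_n^1(ft)$ by~(6).
The first false clause is $F_n^0$, and we learn
\[
E\ :=\ \ms(x)\lor\me^0(x)\lor\me^1(x).
\]
Backtrack removes $\neg\me^1(ft)$.
Three rounds remain, for $\mm=\me^1,\me^0,\ms$.
The last learned clause propagates $\mm(ft)$.
Then~(8) propagates the negations of all three markers at $gt$, and the first false clause is $E$ at $gt$.
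The analysis derives $\neg\mm(fx)$ and resolves it with the last learned clause.
The results are $\ms(fx)\lor\me^0(fx)$, then $\ms(fx)$, then $\bot$. In the first two rounds Backtrack removes one decision.
Every round of the run has a bounded number of steps.
\end{proof}

A short refutation can also be found without guidance.
Let $\At(N)$ be the set of atoms obtained from those of $N$ by replacing every variable with $a$, and let $\beta$ be larger than all of them.
A \emph{probe} is given by a list of at most three literals over distinct atoms of $\At(N)$.
It decides these literals on the empty trail, and is abandoned if a decision would make a clause false.
Otherwise it propagates literals over $\At(N)$ until there is a conflict, which gets the standard analysis, or until nothing more can be propagated.
Each probe ends with Grow.
The \emph{probing strategy} repeatedly sweeps through all probes. Its runs are regular.

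\begin{theorem}[Probing Refutes $N_n$]\label{thm:probe}
The probing strategy refutes $N_n$ with $O(n^5)$ rule applications.
\end{theorem}
\begin{proof}
Assign stage $i+1$ to $F_i^0$ and $F_i^1$, stage $n+2$ to $E$, stage $n+3$ to the three clauses $\neg\mm(fx)$, and stage $n+4$ to $\bot$.
For each of these clauses $D$, the complements of the literals of $D\{x\mapsto a\}$ lead to a conflict by propagations over $\At(N_n)$ that use only $N_n$ and clauses of earlier stages.
For $F_i^b$ and $E$, these are the propagations of the previous proof, moved to the argument $a$.
For $\neg\mm(fx)$ we use (8) and $E$ at $ga$. For $\bot$ we use the clauses of stage $n+3$ and $E$ at $fa$.

Call $D$ \emph{covered} if some clause of $N_n\cup U$ has an instance all of whose literals occur in $D$.
Suppose all clauses of earlier stages are covered, and consider the probe for the complements of $D\{x\mapsto a\}$.
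If it is abandoned, an existing clause has an instance contained in $D\{x\mapsto a\}$.
Otherwise it reaches a conflict, because replacing clauses by subclauses preserves conflicts by propagation.
All propagations come after all decisions, so the analysis yields $\bot$ or a learned clause with an instance contained in $D\{x\mapsto a\}$.
No clause of the run contains $a$, so replacing $a$ by $x$ in the grounding shows that $D$ is covered.

Thus $n+4$ sweeps suffice. A sweep has $O(n^3)$ probes.
All clauses of $N_n\cup U$ have at most three literals, so a probe takes $O(n)$ steps.
\end{proof}

We turn to superposition.
Deleting clauses never shortens a refutation, but deleting literals can.
We therefore add a general rule for it.

\begin{definition}[$r$-Derivations]
Let $r\ge2$. An \emph{$r$-derivation} from $N$ is a sequence of steps, each of which adds one clause. A step is
\begin{enumerate}
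\item a Resolution inference, for a simplification ordering and a selection function that may depend on the step,
\item a Factoring inference, or
\item a \emph{Strengthening}: it adds a submultiset $C$ of a present clause, provided $C$ follows propositionally from at most $r$ instances of present clauses.
\end{enumerate}
\end{definition}

Subsumption resolution, unit simplification and condensation are Strengthenings with $r=2$.
Every step has a \emph{justification}, that is, a list of at most $r$ instances of present clauses from which its conclusion follows propositionally.
A rule that splits clauses into variable-disjoint parts would add nothing, because in a clause derived from $N_n$ all literals contain the same variable.

\begin{definition}[Paths]
Consider the graph whose vertices are a \emph{source}, a \emph{sink}, and all large atoms, ground or not.
Each instance of (1)--(6) is an edge.
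It starts at the atom of its negative literal, or at the source if there is none.
It ends at its positive large atom, or at the sink if there is none.
Its small atom, if any, is its \emph{label}.

A \emph{path} is a non-empty sequence of consecutive edges. It is \emph{complete} if it leads from the source to the sink.
The \emph{clause} of a path from $p$ to $q$ consists of $\neg p$, all labels, and $q$, where source and sink are omitted.
The \emph{word} of a path is the sequence of the bits $c$ of its labels $\sw^c$.
A \emph{path clause} is the clause of a path that is not complete.
A \emph{small clause} is a clause all of whose atoms are small.
\end{definition}

Substitutions map paths to paths with the same word.
Every path clause contains a large atom, and its small atoms occur only positively.

\begin{lemma}[Small Atoms Are Not Maximal]\label{lem:blocked}
Under every simplification ordering, each small atom of a path clause is smaller than each of its large atoms.
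\end{lemma}
\begin{proof}
Give level $i$ to $\In_i^b$ and $\Out_i^b$, level $0$ to $\sw^c$, and level $n$ to the markers.
The \emph{root} of an atom of level $i$ is its argument with the outermost $n-i$ unary symbols removed, or all of them if there are fewer.
All atoms of an instance of (1)--(6) have the same root.
Hence all atoms of a path have the same root $t$.
A small atom of the path is $P(\code(Q)\,w\,t)$ with $|w|\le n$, and a large one is $P(\code(Q')\,u\,w'\,t)$.
Every word over $\{f,g\}$ of length at most $d+n$ is a subsequence of $u$. Now apply~\eqref{eq:embed}.
\end{proof}

For a ground term $t$, the \emph{line} of $t$ consists of the large atoms of level $i$ with arguments $wt$, $|w|=n-i$, for $0\le i\le n$, and of all edges incident with them.
By induction on the level of blocks, these atoms form a sequence of pairs, each with one atom per track.
Two consecutive pairs are joined either by two unlabeled edges that keep the track, or by the four instances of~(1) for one argument, which form a \emph{switch}.
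There are $2^n$ switches.
The only other edges are the instances of (5) and (6) at $t$, at the two ends.
Distinct lines share no atom, and every ground complete path runs through a single line.
Every ground large atom whose argument has at least $n$ unary symbols lies on a line.

Fix a word $\rho\in\{0,1\}^{2^n}$.
We will show that a refutation has to assemble a complete path with word $\rho$ in one of its justifications.

\begin{definition}[Admissible Assignments, Harmless Sets]
Let $\cA$ assign truth values to the ground small atoms.
A ground path is \emph{open} if all its labels are false.
The assignment $\cA$ is \emph{admissible} if it satisfies all ground instances of (7) and (8), and every open complete path has the word $\rho$.

A set $J$ of ground clauses is \emph{harmless} if the following two conditions hold.
Each member is a small clause that is true in all admissible assignments, or a path clause with a designated path.
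No concatenation of designated paths is a complete path with word $\rho$.
\end{definition}

An admissible assignment $\cA_\rho$ is obtained as follows.
At the $j$-th switch of every line, make the atom $\sw^{1-\rho_j}$ true.
Make all other small atoms false, including all markers.

\begin{lemma}[Consequences of Harmless Sets]\label{lem:harmless}
Let $J$ be harmless and let $C$ be a ground clause with $J\models C$.
\begin{enumerate}
\item If $C$ is small, then $C$ is true in all admissible assignments.
\item $C$ is not a proper submultiset of a path clause whose path lies on a line.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\cA$ be admissible and let $Z$ be a set of ground large atoms.
Call a vertex \emph{reached} if it is the source, belongs to $Z$, or is the end of an open designated path that starts at a reached vertex.
Extend $\cA$ by making exactly the reached large atoms true.
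If the sink is not reached, this extension satisfies $J$ and hence $C$.
No chain of open designated paths leads from the source to the sink, since it would be an open complete path and thus have the word $\rho$.
Taking $Z=\emptyset$ proves the first claim.

For the second claim, let $D$ be the clause of an incomplete path from $p$ to $q$ on the line of $t$.
The path passes each switch at most once, so $D$ has no repeated literal.
Suppose $C\subseteq D':=D\setminus\{L\}$ for some $L\in D$.
Obtain $\cA$ from $\cA_\rho$ by the following changes.
A marker with argument $t$ is false if it occurs in $D'$, and true otherwise.
At each switch on the path, the label of the path is false and the other $\sw$-atom is true.
If this label is $L$, the two values are exchanged.

The assignment $\cA$ satisfies (7). It satisfies (8), because all true markers have the same argument.
Since the path is incomplete, $\ms(t)$ is true, or both $\me^0(t)$ and $\me^1(t)$ are true.
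So the line of $t$ has no open complete path, and $\cA$ is admissible.
Let $Z=\{p\}$ if $\neg p\in D'$, and $Z=\emptyset$ otherwise.
We show that the sink is not reached from $Z$, and that $q$ is not reached if $q\in D'$.
Both statements concern only the line of $t$.

\begin{itemize}
\item $L$ is $\neg p$ or $\ms(t)$. Then $Z=\emptyset$ and $\ms(t)$ is true, so no atom of the line is reached.
\item $L$ is $q$ or a marker $\me^b(t)$. Then $q\notin D'$, and both $\me^0(t)$ and $\me^1(t)$ are true. So no open edge of the line enters the sink.
\item $L$ is the label of a switch. Either $p$ is the source or $\ms(t)$ is true, so atoms of the line are reached only from $p$.
Each vertex has at most one open outgoing edge on the line.
Starting at $p$, the open edges follow the given path up to the switch of $L$. From there they run parallel to it on the other track.
If $q$ is an atom, they miss $q$, and both edges into the sink have true labels.
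If $q$ is the sink and the last label is $\me^b(t)$, they arrive at $\Out_n^{1-b}(t)$, whose edge has the true label $\me^{1-b}(t)$.
\end{itemize}

\noindent In each case the extension of $\cA$ satisfies $J$ and falsifies $D'$. This contradicts $J\models C$.
\end{proof}

\begin{theorem}[Lower Bound for Superposition]\label{thm:lower}
Every $r$-derivation of $\bot$ from $N_n$ has at least $2^{2^n}/(r+1)^r$ steps.
In particular, it has at least $2^{2^n}/9$ steps for $r=2$, and at least $2^{2^{n-1}}$ steps for $2\le r\le 2^{n-1}/n$.
\end{theorem}
\begin{proof}
Consider an $r$-derivation with fewer than $2^{2^n}/(r+1)^r$ steps.
Fix a justification for each step, and designate a path for each of its members that is a path clause.
Within one justification, at most $(r+1)^r$ words are concatenations of the words of distinct members.
So some $\rho\in\{0,1\}^{2^n}$ does not arise in this way at any step.
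For this $\rho$ we prove by induction:
\begin{quote}
Every clause is a path clause, or it is a small clause whose ground instances are true in all admissible assignments.
\end{quote}
This excludes $\bot$, because $\cA_\rho$ is admissible.

The statement holds for $N_n$.
Let $C$ be the conclusion of a step with justification $J$.
For every substitution $\theta$ that grounds $C$ and $J$, we have $J\theta\models C\theta$.
Moreover, $J\theta$ is harmless. This follows from the induction hypothesis and the choice of $\rho$, because $\theta$ preserves words and a complete path repeats no edge.
If $C$ is small, the first part of Lemma~\ref{lem:harmless} applies.
So assume that $C$ contains a large atom.

Suppose the step is a Resolution inference.
If the resolved atom were small, neither premise could be a path clause.
For the positive premise this follows from Lemma~\ref{lem:blocked}, applied after unification. The other premise has a negative small literal.
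Then both premises, and thus $C$, would be small.
So the resolved atom is large and both premises are path clauses.
After unification one path ends where the other starts, and $C$ is the clause of their concatenation.
This path is not complete, since $C$ contains a large atom.

Suppose the step is a Factoring or a Strengthening.
Then $C$ is a submultiset of a path clause $D$, which is the instantiated premise or the strengthened clause.
No step introduces the constant $a$, so $D$ does not contain it.
Let $\theta$ map all variables of $D$ and $J$ to $f^na$.
Then the path of $D\theta$ lies on a line, and the second part of Lemma~\ref{lem:harmless} gives $C=D$.
This completes the induction.

Finally, $r\le2^{n-1}/n$ implies $(r+1)^r\le2^{nr}\le2^{2^{n-1}}$.
\end{proof}

The range of $r$ is nearly the largest possible.
The set $N_n$ has an unsatisfiable set of $O(2^n)$ ground instances, so for some $r=O(2^n)$ a single Strengthening yields $\bot$.
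Next we show that the gap itself cannot be enlarged. The tool is the usual lifting argument, with a count of the inferences.

\begin{lemma}[Bounded Saturation]\label{lem:sat}
Let all clauses of $N$ have at most $\lambda$ literals, and let the ground instances of $N$ over some set of $m$ ground atoms be unsatisfiable.
Then, for every atom ordering and selection function, superposition refutes $N$ with at most $(\lambda+2m+1)4^m$ inferences.
\end{lemma}
\begin{proof}
We maintain a set of closures $C\cdot\sigma$ in which each $C$ has been derived.
The clauses $C\sigma$ are pairwise distinct, have no repeated literals, and use only the $m$ given atoms.
So there are at most $4^m$ closures.
We start with one closure for each set of literals that occurs among the given instances, at a cost of at most $\lambda$ Factoring steps each.
Select in $C\sigma$ the literals that are selected in $C$.

Suppose a ground Resolution inference between two of the clauses $C\sigma$ gives a new set of literals.
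By stability under substitutions, the corresponding inference between the non-ground clauses is allowed.
We perform it, apply at most $2m$ Factoring steps, and add the resulting closure.
When this process stops, the ground clauses are saturated up to redundancy.
By the completeness of ground ordered resolution with selection~\cite{BG01}, they include $\bot$.
\end{proof}

\begin{theorem}[The Gap Is Optimal]\label{thm:optimal}
Let all clauses of $N$ have at most $\lambda$ literals, and let an SCL run with $\ell$ Resolve steps refute $N$.
Then, for every atom ordering and selection function, superposition refutes $N$ with $2^{O(\lambda2^\ell)}$ inferences.
\end{theorem}
\begin{proof}
After $j$ Resolve steps, every ground instance of a clause in the state follows from at most $2^j$ ground instances of $N$.
Indeed, a ground instance of a factor follows from one ground instance of its premise, and that of a resolvent from one of each premise.
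So Lemma~\ref{lem:sat} applies with $m\le\lambda2^\ell$.
\end{proof}

\section{Arbitrary Atom Orderings}\label{sec:arb}

The side conditions of Resolution are checked once, on the non-ground premises.
Later inferences may use instances of the conclusion for which these conditions fail.
Calculi with inherited ordering constraints~\cite{NR95} rule this out.
The next definition states the only property of their refutations that we need.

\begin{definition}[Inherited Constraints]\label{def:inherit}
Let $\prec$ be a total ordering on ground atoms.
A refutation by resolution and factoring \emph{inherits the constraints of $\prec$} if each of its clauses $C$ can be given a set $\Sigma(C)$ of groundings, non-empty for $\bot$, with the following property.
For each derived clause $C$ and each $\sigma\in\Sigma(C)$, the inference that derived $C$ has a ground instance such that
\begin{enumerate}
\item its conclusion is $C\sigma$,
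\item each premise $D$ is grounded by a member of $\Sigma(D)$, and
\item if it is a resolution, the resolved atom is maximal among the atoms of the positive premise.
\end{enumerate}
\end{definition}

In a constrained calculus, $\Sigma(C)$ consists of the solutions of the constraint of $C$.
Nothing is required of the negative premise, so all selection functions are covered.
We do not consider Strengthening in this section.

The signature now has the constants $0,1$, two $n$-ary predicates $P,Q$, and binary predicates $R_1,\dots,R_n$.
For $1\le i\le n$ and a bit string $w=w_i\dots w_1$, define the \emph{guard} $G_i$ and the formula $[w]$ by
\begin{align*}
G_i&:=\bigvee_{j>i}\neg R_j(x_j,y_j)\ \lor\ \bigvee_{j\le i}\bigl(\neg R_j(0,z_j^0)\lor\neg R_j(1,z_j^1)\bigr),\\
[w]&:=P(x_n,\dots,x_{i+1},w_i,\dots,w_1)\ \oplus\ Q(y_n,\dots,y_{i+1},z_i^{w_i},\dots,z_1^{w_1}).
\end{align*}
Here $x_j,y_j,z_j^0,z_j^1$ are variables.
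For a formula $\varphi$, the expression $G_i\lor\varphi$ stands for a set of clauses.
It has one clause for each assignment to the atoms of $\varphi$ that falsifies $\varphi$. This clause consists of $G_i$ and the literals over these atoms that the assignment makes false.

\begin{definition}[The Clause Sets $N'_n$]
The BS clause set $N'_n$ consists of the following $8n+4$ clauses, for $1\le i,j\le n$ and $b,c\in\{0,1\}$:
\[
\begin{array}{rl}
(9)&G_i\lor([01^{i-1}]\to[10^{i-1}])\\[2pt]
(10)&G_n\lor[0^n],\qquad G_n\lor\neg[1^n]\\[2pt]
(11)&R_j(b,b)\lor R_j(c,1-c)
\end{array}
\]
\end{definition}

We identify strings in $\{0,1\}^n$ with numbers.
For $s\in\{0,1\}^n$, let $I_s$ make $R_j(b,c)$ true exactly if $c=b\oplus s_j$. Then $I_s$ satisfies (11).
A ground clause is \emph{live} for $s$ if all its $R$-literals are false in $I_s$.
The \emph{node} $p$ consists of the two atoms $P(p)$ and $Q(p\oplus s)$, where $\oplus$ acts bitwise. Let $V(p)$ be the exclusive or of these atoms.
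Without their guards, the live instances of (9) and (10) are the clauses of
\[
V(0),\qquad V(p-1)\to V(p)\quad(0<p<2^n),\qquad\neg V(2^n-1).
\]
We call them the \emph{chain axioms}.

\begin{theorem}[Lower Bound for All Orderings]\label{thm:bslower}
For every total ordering $\prec$ on ground atoms, every refutation of $N'_n$ that inherits the constraints of $\prec$ has at least $2^{2^{\lfloor n/2\rfloor}-n}$ clauses.
\end{theorem}
\begin{proof}
Let $m=2^{\lfloor n/2\rfloor}$, and let $S$ consist of the $m$ smallest ground atoms with predicate $P$ or $Q$.
There are at most $m^2/4<2^n$ pairs $P(p),Q(q)$ in $S$.
Fix an $s$ that differs from $p\oplus q$ for all these pairs. Then every node has an atom outside $S$.

\medskip\noindent\emph{Cores.}
To each clause of the refutation that has a live instance we assign a \emph{core}, which is a set of occurrences of $P$- and $Q$-literals in it.
\begin{itemize}
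\item For (9) and (10), the core contains all these occurrences. The clauses (11) are not live.
\item A factor inherits the core of its premise. If an instance of the factor is live, so is the corresponding instance of the premise.
\item Consider a resolution on an $R$-atom. All positive $R$-literals descend from (11), so the resolved atom is ground.
The conclusion inherits the core of the premise whose resolved literal is false in $I_s$.
In every ground instance of the inference with a live conclusion, this premise is live.
\item Consider a resolution on a $P$- or $Q$-atom. In every ground instance with a live conclusion, both premises are live.
If some premise has its resolved occurrence outside its core, the conclusion inherits the core of one such premise.
Otherwise it receives the union of both cores without the two resolved occurrences.
\end{itemize}

\noindent\emph{Each clause has few ground cores.}
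We claim that two live instances of a clause that agree on one core occurrence agree on the whole core.
For (9) and (10), the live guard forces $y_j=x_j\oplus s_j$ and $z_j^b=b\oplus s_j$. So any one $P$- or $Q$-literal determines the instance.
The claim passes on to inherited cores.
For a union, extend both instances to ground instances of the inference.
They agree on a core occurrence of one premise. Hence they agree on its whole core, including the resolved atom, and hence on the core of the other premise.

A \emph{ground core} of $C$ is the set of core literals of a live instance $C\sigma$ with $\sigma\in\Sigma(C)$.
A literal has at most $2^n$ ground instances. So, by the claim, each clause has at most $2^n$ ground cores.

\medskip\noindent\emph{There are many ground cores.}
By Definition~\ref{def:inherit}, each ground core $D$ is of one of three kinds.
It is a chain axiom, or it is a ground core of an earlier clause, or it contains $(D_1\setminus\{A\})\cup(D_2\setminus\{\neg A\})$ for ground cores $D_1\ni A$ and $D_2\ni\neg A$ of earlier clauses, where $A$ is the maximal atom of $D_1$.
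In the last case, an assignment to all $P$- and $Q$-atoms that falsifies $D$ also falsifies $D_1$ or $D_2$.

For $Z\subseteq S$, let $\cA_Z$ make the atoms of $Z$ false and those of $S\setminus Z$ true.
Consider the ground cores that use only atoms of $S$ and are false in $\cA_Z$. The empty core of $\bot$ is one of them.
Let $D$ be one whose clause comes earliest in the refutation.
We show that the set of positive literals of $D$ is $Z$.

Otherwise some $A\in Z$ is missing from $D$. Let $p$ be the node of $A$.
Since every node has an atom outside $S$, we can extend $\cA_Z$ such that $V(q)$ is true exactly for $q<p$.
Then only one chain axiom is false. It belongs to $V(p-1)\to V(p)$, or to $V(0)$ if $p=0$, and it contains the literal $A$.
Starting from $D$, follow false ground cores of earlier clauses until this axiom is reached.
The first ground core on the way that contains $A$ is the $D_1$ of a resolution on $A$.
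So $A$ is its maximal atom, and all its atoms lie in $S$.
It is false in $\cA_Z$ and belongs to an earlier clause than $D$, a contradiction.

Hence there are at least $2^m$ distinct ground cores, and at least $2^{m-n}$ clauses.
\end{proof}

SCL is not affected by the choice of $s$ in this proof.
It learns each lemma on a trail for $s=0$, and the non-ground lemma then holds for all $s$.

\begin{theorem}[A Quadratic SCL Refutation]\label{thm:bsrun}
For $n\ge5$ and suitable $\prec_B$ and $\beta$, some regular run refutes $N'_n$ with $O(n^2)$ rule applications. It uses only the constants $0$ and $1$, and it applies Grow $O(n)$ times.
\end{theorem}
\begin{proof}
The run consists of \emph{episodes}, separated by Grow.
An episode is given by a list $\Delta$ of $O(n)$ literals that makes no clause false, and by a set $W$ of at most four further atoms.
Every assignment to $W$ must, together with $\Delta$, make some clause instance false.
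We first decide the literals of $\Delta$.
Then, as long as there is no conflict, we decide an undefined atom of $W$. If that would make a clause false, we let this clause propagate the negated atom instead.
Conflicts get the standard analysis.
The episode ends when an analysis results in a clause whose conflict instance has no atom of $W$.

We call the clauses learned earlier in the episode \emph{auxiliary}.
In each case below, no auxiliary clause has an instance that is false in $\Delta$. So $\Delta$ stays on the trail.
By the invariant of regular runs, the conflict instances of the auxiliary clauses then differ pairwise in their literals over $W$.
Hence an episode has at most $3^4$ conflicts and $O(n)$ steps.

\medskip\noindent\emph{Lemmas.}
Let $\Lambda_i$ be $G_i\lor([0^i]\to[1^i])$, and let $\Lambda'_i$ be $G_i\lor([0^i]\to[10^{i-1}])$.
The clauses of $\Lambda_1$ belong to~(9).
For $i=2,\dots,n$ we learn first $\Lambda'_i$ and then $\Lambda_i$, with one episode per clause.
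Each is the composition of two implications:
\[
\begin{array}{lll}
\Lambda'_i&\text{of}&\Lambda_{i-1}\{x_i\mapsto0,\ y_i\mapsto z_i^0\}\text{ and (9) for $i$},\\[2pt]
\Lambda_i&\text{of}&\Lambda'_i\text{ and }\Lambda_{i-1}\{x_i\mapsto1,\ y_i\mapsto z_i^1\}.
\end{array}
\]
Take $s=0$, and ground the composition by $z_j^b\mapsto b$ and by $x_j,y_j\mapsto0$ for $j>i$.
It then involves three nodes $0<p<q$.
Let $\Delta$ consist of all $R_j(0,0)$ and $R_j(1,1)$, followed by the complements of the four $P$- and $Q$-literals of the desired clause.
So $\Delta$ makes $V(0)$ true and $V(q)$ false. Let $W$ be the node $p$.

Only live instances over these three nodes can be false or propagate a literal over $W$.
The live instances of (9), $\Lambda_j$ and $\Lambda'_j$, $j\ge2$, connect nodes at distance $1$, $2^j-1$ and $2^{j-1}$, respectively. These distances are pairwise distinct.
Clauses from earlier episodes for the same lemma are satisfied by $\Delta$ on these nodes, and so are the clauses (10).
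Inductively, an auxiliary clause consists of a lemma clause and one literal of the middle node.
So it involves three distinct nodes and fits $0,p,q$ only if it belongs to the same lemma.
Thus $\Delta$ makes no clause false, and exactly four instances are relevant.
Two come from the first implication and express $V(p)$. Two come from the second and express $\neg V(p)$.

There are two conflicts, and each analysis resolves a clause of the first implication with one of the second.
Every variable of these clauses occurs in their guards.
Factorize merges guard literals with equal ground instances, and this identifies the variables exactly as in the composition above.
The same identification also unifies the resolved literals and the remaining duplicates.
So the first conflict yields the desired clause with one extra literal of node $p$, and the second yields the desired clause.

\medskip\noindent\emph{The guard.}
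Now let $\Delta$ consist of all $R_j(0,0)$ and $R_j(1,1)$, and let $W$ consist of the nodes $0$ and $2^n-1$.
The relevant instances are those of (10) and $\Lambda_n$. They exclude every assignment to $W$, and their clauses all have the guard $G_n$.
So the episode ends by learning $G_n$.
Its auxiliary clauses contain a $P$- or $Q$-literal, and hence are not false in $\Delta$.

\medskip\noindent\emph{Removing the guard.}
Let $C_j:=\bigvee_{h\le j}(\neg R_h(0,z_h^0)\lor\neg R_h(1,z_h^1))$, so $C_n=G_n$ and $C_0=\bot$.
For $j=n,\dots,1$, let $\Delta$ consist of $R_h(0,0)$ and $R_h(1,1)$ for $h<j$, and let $W$ consist of the four $R_j$-atoms.
At the start, only $C_j$ and the clauses (11) for $j$ are relevant.
The latter force both $R_j(0,0)$ and $R_j(1,1)$, or both $R_j(0,1)$ and $R_j(1,0)$. Either choice makes an instance of $C_j$ false.
Every analysis resolves on an $R_j$-atom, and the premise with the negative literal contains $C_{j-1}$.
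So, after factoring, each result consists of $C_{j-1}$ and some $R_j$-literals.
Auxiliary clauses are therefore not false in $\Delta$, and the episode ends with $C_{j-1}$.

\medskip
There are $9n-7$ episodes, and they use $4n$ of the $2^{n+1}$ atoms with predicate $P$ or $Q$.
Let $\prec_B$ list all used atoms first.
For $n\ge5$ at least $9n-7$ atoms remain, and they serve as the successive values of $\beta$.
\end{proof}

Theorem~\ref{thm:lower} assumes a simplification ordering, and Theorem~\ref{thm:bslower} assumes inherited constraints.
Our last result shows that, in general, one cannot drop both assumptions.

\begin{theorem}[An Ordering with at Most Exponential Gap]\label{thm:weak}
For every signature with infinitely many ground terms, there is an atom ordering with the following property.
If all clauses of $N$ have at most $\lambda$ literals and an SCL run with $\ell$ Resolve steps refutes $N$, then superposition without selection refutes $N$ with $\lambda2^{O(\ell)}$ inferences.
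\end{theorem}
\begin{proof}
We list the ground atoms in increasing order.
Enumerate all pairs of distinct atoms $A,B$ with $A$ non-ground.
As there are infinitely many ground terms, some grounding $\sigma$ has $A\sigma\ne B\sigma$ and $A\sigma$ not yet listed.
Append $B\sigma$ if it is not yet listed, and then $A\sigma$.
Interleave this with an enumeration of all ground atoms, and lift the resulting ordering by instantiation.
Then a non-ground atom is smaller than no atom.
So Resolution is allowed whenever the resolved atom is non-ground and occurs only once in the instantiated positive premise.

The SCL run gives an unrestricted refutation with $\ell$ resolution steps and clauses of length at most $\lambda2^\ell$.
Let $S$ be the set of its resolved atoms that are ground after unification, so $|S|\le\ell$.
Fix an assignment $\cA$ to $S$.
Say that $D$ \emph{represents} $C$ if some instance of $D$ consists of literals of $C$ and of literals over $S$ that are false in $\cA$.
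We derive a representative for each clause of the refutation.
Input clauses represent themselves, and a representative of a clause also represents its instances and factors.

Consider a resolution step on the atom $A$, taken after unification. Let $D_1$ and $D_2$ represent its positive and negative premise.
If one of them represents the resolvent, we keep it. This is always the case if $A$ is ground.
Otherwise $A$ is non-ground. The witnessing instances of $D_1$ and $D_2$ contain $A$ and $\neg A$, respectively, and the resolvent contains neither literal.
Hence the instance of $D_1$ does not contain $\neg A$.
Factor $D_1$ and $D_2$ until their instances have no repeated literals.
Resolution between them is then allowed, and its conclusion represents the resolvent.

With $O(\ell\lambda2^\ell)$ inferences we obtain a representative of $\bot$, of length $O(\lambda2^\ell)$.
It has a ground instance over $S$ that is false in $\cA$.
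We do this for all $2^{|S|}$ assignments and apply Lemma~\ref{lem:sat} to the resulting clauses, with $m=|S|$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have measured what SCL can gain from letting the trail choose the inferences.
(i)~Against superposition with simplification orderings, the gain can be doubly exponential, even in the presence of strong rules for deleting literals.
(ii)~With inherited ordering constraints, it can be doubly exponential against every atom ordering, already for the BS fragment.
(iii)~Given unrestricted factoring, it is never more than doubly exponential.
The short run on $N_n$ relies on delayed propagation, which the regularity notion of~\cite{BSW23} permits.

The lower bounds concern the calculi as defined here.
They do not cover provers that also introduce new symbols, eliminate atoms by unordered resolution, or hand unboundedly many ground instances to a SAT solver.
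The upper bounds for SCL concern particular runs and one particular strategy, not all regular runs.
A natural next question is how the bound of Theorem~\ref{thm:bslower} decreases when the prover may change its ordering a limited number of times.

\end{document}
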